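# Variance-Proportional Multi-Robot Sensing Is Rate-Optimal for Gaussian Process Mixtures on Regular Partitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robot team mapping a non-stationary phenomenon must divide its observations between locating the interfaces where the phenomenon changes and predicting it between them. This paper shows that one rule makes this division optimally: each robot independently samples a location with probability proportional to its posterior variance.

We assume exact posteriors, unconstrained travel, and a phenomenon on $[0,1]^d$ drawn from the robots' prior. It consists of $\alpha$-smooth components, such as Gaussian processes, on an unknown partition with either uniformly cusp-free cells ($\beta=1$) or well-separated closed $C^\beta$ interfaces. After $n$ observations with noise variance $\sigma^2\le1$, the mean squared error is
$$O\big(n^{-\beta/(d-1)}+n^{-2\alpha/d}+(\sigma^2/n)^{2\alpha/(2\alpha+d)}\big).$$
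No policy does better in the worst case over such priors. The robots need not coordinate their choices, and they pool data only $O(\log\log n)$ times. In the same setting, greedy maximization of joint entropy or of variance can be inconsistent, and sampling proportionally to any other positive power of the variance can lose a polynomial factor.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic processes; I.2.9 [Robotics]: Sensors

**General Terms:** Algorithms, Theory

**Keywords:** Mixtures of Gaussian processes; adaptive sampling; decentralized sensing; minimax rates

## 1. INTRODUCTION

Many environmental phenomena consist of regions that behave differently, such as water masses separated by a front. Mixtures of *Gaussian processes* (GPs) describe them by an unknown partition with one GP on each cell [5, 9, 17]. A *multi-robot active sensing* (MAS) algorithm must then decide how much effort to spend on the partition and how much on the GPs.

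Ouyang, Low, Chen, and Jaillet [15] identified this trade-off as a fundamental issue. They proposed maximizing the joint entropy of the next measurements and their component labels, and they bounded the entropy lost in one step by decentralizing that maximization. Their guarantee leaves open whether the criterion produces an accurate map. Guarantees for a single GP with unknown hyperparameters [8, 12] likewise concern information-based objectives.

This paper resolves the trade-off in terms of prediction error, for well-specified priors with regular partitions (Section 2) and with cost measured in observations. The contributions are as follows:

- The joint-entropy criterion can keep the error bounded away from zero forever (Section 3).
- Independent *variance-proportional sampling* (VPS) attains the optimal worst-case error up to a constant factor, for any team size. This follows from a contraction inequality that requires no Gaussian structure (Section 4).
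- VPS needs $O(\log\log n)$ batches. When the partition dominates the error, every batch policy needs this order (Section 4.1).
- The same rate holds in the minimax sense for deterministic piecewise smooth functions (Section 5).

The closest statistical work is that of Castro, Willett, and Nowak [2]. For piecewise *constant* functions with cusp-free boundaries, their multistage method approaches the rate $n^{-1/(d-1)}$. They conjectured the rate $\max\{n^{-2\alpha/(2\alpha+d)},n^{-1/(d-1)}\}$ for piecewise *smooth* functions. Corollary 1 proves that rate, without logarithmic factors, under the form of cusp-freeness in Definition 1. Near-optimal active rates for smoother boundaries are known in binary models whose boundary is the graph of one function [1, 10, 14]. Here the topology is unknown, the jumps may vary or vanish, and the sampling rule has no geometric subroutine.

For a single noiseless GP, VPS is the adaptive column sampling of [4], also called randomly pivoted Cholesky [3]. Its known guarantees compare it with the best fixed linear space, which is too weak a benchmark for a moving interface. Our proof borrows iterated Monte Carlo estimation of residuals [13, 19], augmented inverse-probability weighting [18], and localization around one hypothesis [7]. The new step is to let the linear space depend on a posterior draw and to show that a small space then suffices.

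## 2. MODELING A PHENOMENON

### 2.1 Regular Partitions

Let $V=[0,1]^d$ with $d\ge2$. Write $\|\cdot\|$ for the $L^2(V)$ norm and $|\cdot|$ for volume. A partition consists of finitely many disjoint open cells $A_k\subset V$, with interface $\Gamma=V\setminus\bigcup_kA_k$. In particular $\partial V\subseteq\Gamma$. Fix $\alpha>0$, $\beta\ge1$, and $\kappa\in(0,1)$.

**DEFINITION 1.** For $\beta=1$, a partition is *regular* if

1. $|\{x\in V:\operatorname{dist}(x,\Gamma)\le h\}|\le h/\kappa$ for all $h>0$, and
2. for every $x\in\overline{A_k}$ and $0<u\le\kappa$, the set $A_k\cap B(x,u)$ contains a ball of radius $\kappa u$.

For $\beta>1$, it is *regular* if $\Gamma=\partial V\cup S$, where $S$ is a compact hypersurface at distance at least $\kappa$ from $\partial V$. Within $B(x,\kappa)$ for each $x\in S$, the set $S$ must be a graph over its tangent plane at $x$, of a function with $C^\beta$ norm at most $1/\kappa$.

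The case $\beta=1$ allows corners and junctions, as in Voronoi and treed partitions with well-shaped cells. Both cases exclude arbitrarily small cells, so the number of cells is bounded.

### 2.2 Mixtures of Gaussian Processes

The phenomenon is $f=\sum_kF_k\mathbf 1_{A_k}$, where the $F_k$ are continuous functions on $\mathbb R^d$. The label $Z_x$ is the index of the cell containing $x$. For a ball $B$, let
$$e_f(B)=\max_k\min_P\sup_B|F_k-P|,$$
where $P$ ranges over polynomials of degree at most $\lfloor\alpha\rfloor$.

**DEFINITION 2.** A prior on the partition and components is *admissible* if the partition is almost surely regular and
$$\mathbb E\max_k\sup_VF_k^2\le1/\kappa,\qquad \mathbb E\,e_f(B(x,u))^2\le u^{2\alpha}/\kappa\quad(x\in V,\ 0<u\le1).\tag{1}$$

No independence is assumed. For small enough $\kappa$, condition (1) holds for boundedly many GPs with constant means and with squared exponential covariances or Matérn covariances of smoothness at least $\alpha$. Their hyperparameters may be unknown within a compact set.

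To see this, split each GP into dyadic frequency bands. In root mean square, band $2^j$ has Taylor remainder $O(2^{-j\alpha}(2^ju)^{\lfloor\alpha\rfloor+1})$ on the ball if $2^ju\le1$. Otherwise its supremum there is $O(2^{-j\alpha}\sqrt{1+\log(2^ju)})$. These bounds sum to $O(u^\alpha)$.

Throughout, $c$ and $C$ denote positive constants that depend only on $d,\alpha,\beta,\kappa$ unless stated otherwise.

## 3. MULTI-ROBOT ACTIVE SENSING (MAS)

Number the team's observations consecutively. Observation $t$ is $y_t=f(x_t)+\sigma\xi_t$, where $x_t\in V$, $\sigma\in[0,1]$, and the $\xi_t$ are independent standard Gaussians. Let $\mathcal H_t$ be the history of the first $t$ observations. The prediction error is
$$R_t=\mathbb E\,\|f-\mathbb E[f\mid\mathcal H_t]\|^2,$$
which is non-increasing in $t$. Define
$$\rho=\frac{d-1}{\beta},\qquad\tau=\frac d{2\alpha},\qquad\varepsilon_n=n^{-1/\rho}+n^{-1/\tau}+(\sigma^2/n)^{1/(1+\tau)}.\tag{2}$$

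Consider three greedy ways to select the next locations $X$ of $m$ robots:

- **(G1)** Maximize the posterior joint entropy $\mathbb H[Y_X,Z_X]$ of measurements and labels. This is criterion (9) of [15].
- **(G2)** Maximize its surrogate, $\sum_{x\in X}\mathbb H[Z_x]$ plus the Gaussian entropy of $Y_X$ with each label set to a most probable value.
- **(G3)** Send each robot to a location of maximum posterior variance.

The criterion of [15] conditions on the labels of past samples. We therefore reveal their true values to these rules.

**THEOREM 1 (INCONSISTENCY).** *For sufficiently small $\kappa$ there is an admissible prior, with one Matérn component and two constant components, such that for every $\sigma>0$ and every $m$, each of (G1)–(G3) has $\inf_nR_n>0$.*

The proof is given in Appendix E. However thin the uncertain strip around an interface becomes, it contains a point whose label is a fair coin, and the greedy rules keep returning to it. This behavior was observed empirically in GP classification [6]. Theorem 1 concerns a continuous domain with unconstrained moves, so it does not contradict the finite-grid results of [15].

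## 4. DECENTRALIZED VARIANCE-PROPORTIONAL SAMPLING (VPS)

The robot taking observation $t+1$ has some information $\mathcal G_t\subseteq\mathcal H_t$, such as the last pooled data together with its own later observations. Using fresh randomness, it draws $x_{t+1}$ from the density
$$q_t(x)=\frac{\operatorname{Var}(f(x)\mid\mathcal G_t)}{D_t},\qquad D_t=\int_V\operatorname{Var}(f(x)\mid\mathcal G_t)\,dx.\tag{3}$$
If $D_t=0$, it samples uniformly. The team *pools at time $s$* if $\mathcal H_s\subseteq\mathcal G_t$ for all $t\ge s$.

The analysis uses two measures of a finite-dimensional space $L\subset L^2(V)$. One is its dimension. The other is
$$w(L)=\int_V\Big(\sum_j\phi_j(x)^2\Big)^{1/2}dx,$$
where $(\phi_j)$ is any orthonormal basis. We always have $w(L)^2\le\dim L$, and $w(L)^2$ is much smaller when most basis functions live on a small set.

**DEFINITION 3.** A prior has a *local approximation with parameters $(\theta,\epsilon,N,W)$* if each realization $g$, including its latent variables, can be measurably assigned a space $L_g$ with $\dim L_g\le N$ and $w(L_g)^2\le W$ such that
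$$\mathbb E\operatorname{dist}(f,L_g)^2\le\theta\,\mathbb E\|f-g\|^2+\epsilon\tag{4}$$
whenever $f$ and $g$ both have the prior law, however they are coupled.

**THEOREM 2 (CONTRACTION).** *Consider any prior with $\mathbb E\|f\|^2<\infty$ and a local approximation with parameters $(\theta,\epsilon,N,W)$. If the team runs VPS and pools at time $s$, then for every $T\ge1$,*
$$R_{s+T}\le\Big(2\theta+\frac{2N}T\Big)R_s+\sigma\sqrt{\frac{WR_s}T}+\epsilon.\tag{5}$$

The proof is given in Appendix A. The spaces $L_g$ occur only in the analysis, so VPS benefits from the best choice without knowing it. For mixtures, Appendix B constructs them from meshes that become finer toward the interface of $g$.

**LEMMA 1.** *For all $\theta\in(0,1)$ and $0<\epsilon\le c$, every admissible prior has a local approximation with parameters $(\theta,C\epsilon,N,W)$, where*
$$N=C\theta^{-C}(\epsilon^{-\tau}+\epsilon^{-\rho}),\qquad W=C\theta^{-C}(\epsilon^{-\tau}+\epsilon^{1-\rho}).$$

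**THEOREM 3 (PERFORMANCE GUARANTEE).** *There is a constant $C_1$ with the following property. Let the prior be admissible, $n\ge3$, and $J=\lceil C_1\log\log n\rceil$. If the team runs VPS and pools at the times $\lfloor n/2^j\rfloor$ for $j=1,\dots,J$, then*
$$R_n\le C\varepsilon_n.$$
*If it pools at every power of two, this bound holds for all $n$.*

The proof is given in Appendix C. The bound depends neither on the number of robots nor on what they exchange between poolings. It includes the fully sequential case $\mathcal G_t=\mathcal H_t$.

**THEOREM 4 (OPTIMALITY).** *Let $\kappa$ be sufficiently small.*

*(a) For every $n$ and $\sigma$, there is an admissible prior under which every policy has $R_n\ge c\varepsilon_n$. Its components can be two constants and one Matérn GP.*

*(b) Let $\sigma=0$ and $\rho=\tau$, so that $\varepsilon_n=2n^{-1/\rho}$. Consider sequential sampling proportional to the $p$-th power of the posterior variance, where $0<p\ne1$. For every $n$, some admissible prior gives*
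$$R_n\ge c_p\,n^{-\chi/\rho},\qquad\chi=\min\Big\{\frac{\rho+p}{\rho+1},\frac{\rho+1}{\rho+p}\Big\}<1.$$

The proof is given in Appendix D. It also shows that the last two terms of (2) remain unavoidable when the partition is known, so the first term is the price of not knowing it. In the plane with fixed $\sigma>0$, that term is of lower order, and an unknown regular partition does not change the rate.

### 4.1 Communication Complexity

Theorem 3 allows the robots to keep (3) fixed between poolings. The mission then consists of $J+1$ batches and needs $O(\log\log n)$ posterior updates. Each observation is broadcast once, and no messages about planned locations are sent.

Call a policy a *$J$-batch policy* if it takes its observations in $J$ groups and selects each group using only earlier groups.

**THEOREM 5 (NUMBER OF BATCHES).** *Let $\kappa$ be sufficiently small, $n$ sufficiently large, and $J\le\log\log n/(2\log(1+\rho))$. Under some admissible prior, every $J$-batch policy has*
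$$R_n\ge n^{-1/\rho}\exp\big(c\sqrt{\log n}\big).$$

The proof is given in Appendix F. Hence $\Theta(\log\log n)$ batches are necessary and sufficient for the optimal rate when the first term of (2) dominates. A similar dependence on the number of batches is known for bandits [16].

## 5. COMPARISON AND DISCUSSION

Table 1 collects the results.

| Rule | Worst-case error over admissible priors |
|---|---|
| Greedy joint entropy or variance | Does not tend to zero ($\sigma>0$) |
| Density proportional to variance$^p$, $0<p\ne1$ | Polynomially suboptimal ($\sigma=0$, $\rho=\tau$) |
| VPS | $\Theta(\varepsilon_n)$ |
| Best centralized sequential policy | $\Theta(\varepsilon_n)$ |

Table 1: Comparison of sensing rules.

Theorem 3 is uniform over priors, so it also has a consequence for a fixed unknown function.

**COROLLARY 1 (MINIMAX RATE).** *Let $\mathcal F$ consist of all functions with a regular partition and with $\|F_k\|_{C^\alpha(\mathbb R^d)}\le B$ for every $k$. For every $n$ and $\sigma\in[0,1]$, some randomized sequential policy and estimator satisfy*
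$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\le C\varepsilon_n,$$
*where $C$ also depends on $B$.*

The proof, in Appendix G, establishes existence and does not give an efficient construction. For $\beta=1$ and fixed $\sigma>0$, this is the rate conjectured in [2]. By comparison, the interface term for non-adaptive designs is $n^{-\beta/(\beta+d-1)}$ [11].

The results have three main limitations. First, travel is not charged, and the adjacency constraints of [15] are not modeled. Second, posterior computation is assumed. The proof of Theorem 3 does tolerate any density bounded below by a fixed multiple of (3), at a constant-factor cost. Third, partitions with junctions receive only the $\beta=1$ guarantee, and priors with arbitrarily small cells are not covered.

## 6. CONCLUSION

For well-specified mixtures on regular partitions, sampling in proportion to posterior variance balances learning the partition against predicting the phenomenon at the optimal worst-case rate. It does so with independent robots and $O(\log\log n)$ exchanges of data, whereas greedy entropy and variance maximization can fail to converge. Whether a comparably simple rule is optimal when travel is the main cost remains open.

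## APPENDIX

### A. PROOF OF THEOREM 2

Draw $g$ from the posterior given $\mathcal H_s$, conditionally independently of $f$ and of all later data. Then $g$ has the prior law and $\mathbb E\|f-g\|^2=2R_s$. Knowing $g$ does not change the conditional law of $f$ given $\mathcal G_t$ or $\mathcal H_t$ for any $t\ge s$.

Let $\Pi$ be the orthogonal projection onto $L_g$, with kernel $\Phi(x,x')=\sum_j\phi_j(x)\phi_j(x')$. Fix $b>0$ and put $\lambda(x)=b\sqrt{\Phi(x,x)}$. Functions in $L_g$ vanish where $\lambda=0$, so we set all ratios below to zero there. With $\mu_t=\mathbb E[f\mid\mathcal G_t]$, define
$$\hat f_t=\Pi\mu_t+\frac{y_{t+1}-\mu_t(x_{t+1})}{q_t(x_{t+1})+\lambda(x_{t+1})}\,\Phi(x_{t+1},\cdot),\qquad\hat f=\frac1T\sum_{t=s}^{s+T-1}\hat f_t.$$
The estimator $\hat f$ lies in $L_g$ and depends only on $g$ and $\mathcal H_{s+T}$. Optimality of the posterior mean, Pythagoras' theorem, and (4) give
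$$R_{s+T}\le\mathbb E\|f-\hat f\|^2\le2\theta R_s+\epsilon+\mathbb E\|\Pi f-\hat f\|^2.\tag{6}$$

The sampling rule enters only through
$$\mathbb E[(f(x)-\mu_t(x))^2\mid\mathcal G_t,g]\le D_tq_t(x),\qquad\mathbb ED_t\le R_s.\tag{7}$$

*Bias.* Given $(f,g,\mathcal H_t)$, the mean of $\hat f_t$ is $\Pi f-B_t$, where
$$B_t=\Pi\Big[\frac\lambda{q_t+\lambda}(f-\mu_t)\Big].$$
By (7) and $(q_t+\lambda)^2\ge4q_t\lambda$,
$$\mathbb E\|B_t\|^2\le\mathbb E\int\frac{\lambda^2D_tq_t}{(q_t+\lambda)^2}\le\frac14\,\mathbb E\Big[D_t\int\lambda\Big]\le\frac{b\sqrt W R_s}4.$$
By convexity, the average of the $B_t$ obeys the same bound.

*Fluctuation.* The terms $M_t=\hat f_t-\Pi f+B_t$ are martingale differences and hence orthogonal. Since $\|\Phi(x,\cdot)\|^2=\Phi(x,x)$,
$$\mathbb E\|M_t\|^2\le\mathbb E\int\frac{q_t(D_tq_t+\sigma^2)}{(q_t+\lambda)^2}\,\Phi(x,x)\,dx\le NR_s+\frac{\sigma^2\sqrt W}{4b}.$$

Combining the two bounds,
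$$\mathbb E\|\Pi f-\hat f\|^2\le\frac{2NR_s}T+\frac{\sqrt W}2\Big(bR_s+\frac{\sigma^2}{bT}\Big).$$
Take the infimum over $b$ and substitute into (6). ∎

### B. PROOF OF LEMMA 1

We use equivalence of norms for polynomials $P$ of bounded degree. If $B'\subset B$ are balls, or axis-parallel boxes, whose corresponding dimensions are comparable, then
$$|B|\sup_BP^2\le C\int_{B'}P^2.\tag{8}$$

**Reduction to piecewise polynomials.** Tile $V$ by cubes $Q$ of dyadic side $r\asymp\epsilon^{1/(2\alpha)}$, so that $r^{-d}\asymp\epsilon^{-\tau}$. Let $Q^*$ be the concentric ball of radius $C_0r$, where $C_0$ is a large dimensional constant. On $Q^*$, replace every component of $f$ and $g$ by its best polynomial approximation. This gives functions $\tilde f,\tilde g$, depending on $Q$, with errors at most $e_f(Q^*)$ and $e_g(Q^*)$.

Let $\eta$ be a small power of two. No constant below depends on $\eta$. From the partition of $g$ alone, we will construct disjoint *pieces* $M$. Up to null sets, each lies in one cube $Q$ and one cell of $g$. They cover $V$ except for volume $C\epsilon$, and
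$$\#\{M\}\le C\eta^{-2d}(r^{-d}+\epsilon^{-\rho}),\qquad\Big(\sum_M\sqrt{|M|}\Big)^2\le C\eta^{-2d}(r^{-d}+\epsilon^{1-\rho}).\tag{9}$$
Call a piece *cut* if it does not lie in one cell of $f$ up to a null set. Let $\operatorname{Cut}(Q)$ be the union of the cut pieces in $Q$. We will show that
$$\int_{\operatorname{Cut}(Q)}(\tilde f-\tilde g)^2\le C\eta^cE_Q,\qquad E_Q=\int_{Q^*\cap V}(\tilde f-\tilde g)^2.\tag{10}$$

These claims imply the lemma. Let $L_g$ consist of the functions that are polynomials of degree at most $\lfloor\alpha\rfloor$ on each piece and vanish elsewhere. Then $\dim L_g\le C\#\{M\}$, and Cauchy–Schwarz gives $w(L_g)\le C\sum_M\sqrt{|M|}$.

Approximate $f$ by $\tilde f$ on uncut pieces and by $\tilde g$ on cut pieces. The balls $Q^*$ have bounded overlap, so (10) yields
$$\operatorname{dist}(f,L_g)^2\le C\eta^c\|f-g\|^2+C\sum_Q|Q|\big(e_f(Q^*)^2+e_g(Q^*)^2\big)+C\epsilon\sup_Vf^2.$$
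By (1), the last two terms have expectation at most $C\epsilon$ under every coupling. Choosing $\eta\asymp\theta^C$ small enough proves the lemma. It remains to establish (9) and (10).

**The case $\beta=1$.** Let $\Gamma_f,\Gamma_g$ be the two interfaces. Take the maximal dyadic cubes $U\subset V$ of side $u\le r$ whose concentric dilate $5U$ misses $\Gamma_g$. Keep those with $u\ge\min(r,\epsilon)$, and divide each into $\eta^{-d}$ equal cubes. These are the pieces.

The uncovered set lies within $C\epsilon$ of $\Gamma_g$ and so has volume at most $C\epsilon$. By maximality, cubes of side $u<r$ lie within $Cu$ of $\Gamma_g$, so there are at most $Cu^{1-d}$ of them. Summing over dyadic $u$ gives the first bound in (9). It also gives
$$\sum_M\sqrt{|M|}\le C\eta^{-d/2}\Big(r^{-d/2}+\sum_{\epsilon\le u<r}u^{1-d/2}\Big).$$
The inner sum is $O(\epsilon^{(1-\rho)/2})$ for $d\ge3$, and $O(\log(1/\epsilon))=O(1/r)$ for $d=2$. This proves (9).

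On $3U$, the function $\tilde g$ is a single polynomial. Every cell of $f$ that meets $U$ contains a ball of radius $\kappa u$ inside $3U$. Hence (8) gives
$$|U|\operatorname*{ess\,sup}_U(\tilde f-\tilde g)^2\le C\int_{3U}(\tilde f-\tilde g)^2.$$

Next, apply condition 2 of Definition 1 at the center of any dyadic cube of side at most $r$. The cube then has a descendant, a fixed number $j_0$ of generations down, that misses $\Gamma_f$. By iteration, at most a fraction $(1-2^{-dj_0})^j$ of its descendants $jj_0$ generations down meet $\Gamma_f$. So cut pieces occupy at most a fraction $C\eta^c$ of $U$.

Finally, if $u<r$, every point of $3U$ is at distance between $u$ and $Cu$ from $\Gamma_g$. The cubes $3U$ therefore have bounded overlap. Summing over $U\subset Q$ proves (10).

**The case $\beta>1$: the mesh.** Let $S_f,S_g$ be the two hypersurfaces. Since $r$ is small, each of them either misses $Q^*$ or crosses it as a single sheet. The sheet's slope over a tangent plane tends to zero uniformly with $r$.

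Let $Q^\circ$ be the ball of radius $\sqrt d\,r$ concentric with $Q$. If $S_g$ misses $Q^\circ$, divide $Q$ into $\eta^{-d}$ equal cubes.

Otherwise, use tangent coordinates $(z,t)\in\mathbb R^{d-1}\times\mathbb R$ at a point of $S_g\cap Q^\circ$, in which $S_g$ is the graph $t=\gamma(z)$. Discard the strip $|t-\gamma(z)|<\epsilon$. Fix a small $a>0$, specified below. For $h=\epsilon,2\epsilon,4\epsilon,\dots$, let $\eta_h$ be $\eta(\epsilon/h)^a$ rounded down to a power of two, and put
$$\ell_h=\min\{r,(\eta_hh)^{1/\beta}\}.$$
Divide the layer $Q\cap\{h\le|t-\gamma(z)|<2h\}$ by a grid of side $\eta_h\ell_h$ in $z$ and by intervals of length $\eta_hh$ in $t-\gamma(z)$. Nonempty layers have $h\le Cr$, so all pieces have diameter at most $C\eta r$.

Only $O(r^{1-d})$ cubes are treated this way. The discarded volume is thus $O(\epsilon)$. The layers with a given $h$ have total volume $O(h)$ and contain
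$$N_h\le C\eta_h^{-d}\ell_h^{1-d}\le C\eta^{-2d}(h/\epsilon)^{2da}(r^{1-d}+h^{-\rho})$$
pieces.

Choose $a$ so that $2da<\min\{\rho,1/(2\alpha)\}$, and also $2da<\rho-1$ if $\rho>1$. Then $\epsilon^{-2da}\le C/r$. Summing $N_h$ gives the first bound in (9). By Cauchy–Schwarz, the layered pieces contribute at most $C\sum_h\sqrt{hN_h}$ to $\sum_M\sqrt{|M|}$, and
$$\sum_h\sqrt{hN_h}\le C\eta^{-d}\sum_h(h/\epsilon)^{da}\big(r^{(1-d)/2}+h^{(1-\rho)/2}\big)\le C\eta^{-d}\big(r^{-d/2}+\epsilon^{(1-\rho)/2}\big).$$
This gives the second bound.

**The case $\beta>1$: proof of (10).** Assume that $S_f$ meets $Q$, since otherwise nothing is cut. Then $Q^*\subset V$. Cut pieces lie within $C\eta r$ of $S_f$, so
$$|\operatorname{Cut}(Q)|\le C\eta r^d.\tag{11}$$

Suppose first that $S_g$ misses $Q^\circ$, or that the tangent planes of the two sheets make an angle of at least $\pi/4$. In the first situation, both sides of $S_f$ contain a ball of radius $cr$ in $Q^\circ$. In the second, each of the four intersections of sides contains such a ball in $Q^*$. Thus every polynomial that $\tilde f-\tilde g$ equals on part of $Q$ is also attained on such a ball. By (8), $r^d(\tilde f-\tilde g)^2\le CE_Q$ almost everywhere on $Q$, and (11) gives (10).

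In the remaining situation, the implicit function theorem represents $S_f$ as a graph $t=\psi(z)$ with bounded $C^\beta$ norm. Let $\Omega$ be the region between the two graphs over $|z|\le3\sqrt d\,r$. For large $C_0$, it lies in $Q^*$.

Let $P_\pm$ be the polynomials of $\tilde f$ above and below its graph, and let $P'_\pm$ be those of $\tilde g$. The regions above both graphs and below both graphs each contain a ball of radius $r$ in $Q^*$. By (8), the quantity $b=\max_\pm\sup_{Q^*}|P_\pm-P'_\pm|$ satisfies $r^db^2\le CE_Q$.

Put $\Delta=P_+-P_-$. On $\Omega$, the function $\tilde f-\tilde g$ is within $b$ of $\pm\Delta$. Consequently,
$$\int_\Omega\Delta^2\le CE_Q,\qquad|\tilde f-\tilde g|\le b+|\Delta|\quad\text{a.e. on }Q.$$
In view of (11), it suffices to prove
$$\int_{\operatorname{Cut}(Q)}\Delta^2\le C\eta\int_\Omega\Delta^2.\tag{12}$$

Fix $h$, and group the cells of its $z$-grid into cubes $U$ of side $\ell_h$. Consider one that meets the projection of $Q$. Put $\delta=\psi-\gamma$ and $H=\sup_U|\delta|$. If $H<h$, no piece of this layer over $U$ is cut.

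Suppose $H\ge h$. On $U$, both $\delta$ and $\gamma$ are within $C\ell_h^\beta\le C\eta_hH$ of Taylor polynomials $\bar\delta$ and $\bar\gamma$. Markov's polynomial inequality, applied to $\bar\delta$, gives
$$|\delta(z)-\delta(z')|\le CH\big(|z-z'|/\ell_h+\eta_h\big)\qquad(z,z'\in U).\tag{13}$$
This has two consequences.

First, $\delta$ varies by at most $C\eta_hH$ over each grid cell. A cut piece must have its interval of $t-\gamma(z)$ meet the range of $\delta$ over its cell. So the cut pieces of this layer over $U$ have volume at most $C\eta_hH|U|$.

Second, for small $\eta$, the function $\delta$ has constant sign and $|\delta|\ge H/2$ on a subcube $U_0\subset U$ of side $c\ell_h$. Pass to the coordinates $(z,t-\bar\gamma(z))$. This change preserves volume, and $\Delta$ remains a polynomial of bounded degree. In these coordinates, $\Omega$ contains one of the boxes $U_0\times\pm(H/4,3H/8)$, while the layer lies in $U\times[-3H,3H]$. By (8), on the layer over $U$,
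$$H|U|\,\Delta^2\le C\int_{\Omega\cap(U\times\mathbb R)}\Delta^2.$$

The cut pieces of this layer over $U$ therefore contribute at most $C\eta_h\int_{\Omega\cap(U\times\mathbb R)}\Delta^2$. Sum over $U$ and then over $h$, using $\sum_h\eta_h\le C\eta$. This proves (12). ∎

### C. PROOF OF THEOREM 3

Suppose the team pools at time $s$. Apply Lemma 1 with $\epsilon=M\varepsilon_T$, where $M\ge1$. By (2), each of $\varepsilon_T^{-\rho}$, $\varepsilon_T^{-\tau}$, and $\sigma^2\varepsilon_T^{-1-\tau}$ is at most $T$. Since $\sigma\le1$,
$$\max\Big\{\frac NT,\frac{\sigma^2W}{\epsilon T}\Big\}\le C\theta^{-C}M^{-\min(\rho,\tau)}.$$
This is at most $\theta$ when $M=C\theta^{-b}$ for suitable constants $C$ and $b>0$. Theorem 2 then gives
$$R_{s+T}\le4\theta R_s+\sqrt{\theta\epsilon R_s}+C\epsilon\le5\theta R_s+C\theta^{-b}\varepsilon_T.$$
If $\epsilon$ is too large for Lemma 1, the final bound still holds because $R_{s+T}\le1/\kappa$.

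Put $\nu=1/(b+1)$. If $R_s>\varepsilon_T$, choose $\theta=(\varepsilon_T/R_s)^\nu$. Otherwise use $R_{s+T}\le R_s$. In both cases,
$$R_{s+T}\le CR_s^{1-\nu}\varepsilon_T^\nu.\tag{14}$$

We may assume that $n$ is large. Let $n_j=\lfloor n/2^j\rfloor$ and $u_j=\log\max\{1,R_{n_j}/\varepsilon_n\}$. For $j<J$, we have $n_j-n_{j+1}\ge n/2^{j+2}$, and so $\varepsilon_{n_j-n_{j+1}}\le C^{j+1}\varepsilon_n$. By (14),
$$u_j\le(1-\nu)u_{j+1}+C(j+1).$$
Since $u_J\le C\log n$,
$$u_0\le C(1-\nu)^J\log n+C\sum_{j\ge0}(j+1)(1-\nu)^j.$$
This is bounded when $C_1\ge1/\nu$, which proves the first claim.

Pooling at all powers of two gives the bound whenever $n$ is a power of two. Monotonicity of $R_n$ and $\varepsilon_n\le C\varepsilon_{2n}$ extend it to every $n$. ∎

### D. PROOF OF THEOREM 4

**Construction.** Fix two disjoint smooth convex bodies in the interior of $V$. The first has a flat top face and, after the perturbation below, forms $A_1$. The second is a ball and forms $A_3$. The remaining cell is $A_2$. Set $F_1=1$ and $F_2=0$.

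A *plateau* on a cube is a rescaled copy of a fixed smooth function with values in $[0,1]$. It is supported inside the cube and equals $1$ on the concentric cube of half the side. For small $h$ and $a$, make two independent perturbations:

- Place $\asymp h^{-\rho}$ disjoint $(d-1)$-cubes of side $h^{1/\beta}$ on the flat face. Over each, independently with probability $1/2$, raise the face by $h$ times its plateau.
- Place $\asymp a^{-\tau}$ disjoint cubes of side $r=a^{1/(2\alpha)}$ in $A_3$, with plateaus $\varphi_j$. Set $F_3=\sqrt a\sum_j\zeta_j\varphi_j$, where the $\zeta_j$ are independent standard Gaussians.

The interface has uniformly bounded $C^\beta$ norm. Condition (1) follows from Taylor's theorem for $u\le r$, and from the Gaussian maximal inequality for $u>r$. So the prior is admissible for small $\kappa$, uniformly in $h$ and $a$.

Under every policy, the posterior factorizes over the perturbations. Its variance $v$ has two properties:

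- **(F1)** Each possible interface bump has volume $\asymp h^{1+\rho}$, and $v=1/4$ inside it until its closure is sampled.
- **(F2)** If cube $j$ contains $n_j$ samples, then $a\varphi_j^2/(1+n_ja/\sigma^2)\le v\le a$ on it, with the convention $0/0=0$.

**Part (a).** Choose $h\asymp n^{-1/\rho}$ so that there are at least $2n$ interface bumps. Half remain unsampled, so $\int v\ge ch$.

If $a=cn^{-1/\tau}$, half of the cubes remain unsampled. If $a=c(\sigma^2/n)^{1/(1+\tau)}$, half of them have $n_j\le Cna^\tau\le C\sigma^2/a$. Either way, (F2) gives $\int v\ge ca$. Taking the larger value of $a$ proves $R_n\ge c\varepsilon_n$.

A Matérn GP of smoothness $\alpha$ has reproducing kernel Hilbert space $H^{\alpha+d/2}$. Disjointness of supports and interpolation between integer orders give
$$\Big\|\sqrt a\sum_jb_j\varphi_j\Big\|_{H^{\alpha+d/2}}^2\le C\sum_jb_j^2.$$
Its covariance therefore dominates that of $cF_3$, so it is distributed as $cF_3$ plus an independent GP. Revealing the latter can only reduce the error. Hence the bound also holds with a Matérn component on $A_3$.

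**Part (b).** Here the constants may depend on $p$.

For $p>1$, take $h\asymp n^{-1/\rho}$ as above. By (F1), $\int v^p\ge ch$ throughout the mission. The expected number of samples in $A_3$ is thus at most $Cna^p/h$. This is at most half the number of cubes if $a^{p+\rho}=ch/n$. So $R_n\ge ca\ge cn^{-(\rho+1)/(\rho(\rho+p))}$.

For $p<1$, take $a\asymp n^{-1/\rho}$ so that there are at least $2n$ cubes. By (F2), $\int v^p\ge ca^p$ throughout. The expected number of samples in interface bumps is at most $Cnh/a^p$. This is at most half their number if $h^{1+\rho}=ca^p/n$. So $R_n\ge ch\ge cn^{-(\rho+p)/(\rho(\rho+1))}$. ∎

### E. PROOF OF THEOREM 1

Let $A_3$ be a fixed ball carrying a Matérn GP $F_3$ of smoothness $\alpha$. Let $A_1$ be a ball, separated from $A_3$, whose radius is independent of $F_3$ and uniform on an interval bounded away from zero. Both balls stay away from $\partial V$. Set $F_1=1$, and set $F_2=0$ on the remaining cell. Given any history, the radius is uniform on an interval and $F_3$ has its usual Gaussian posterior.

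Suppose (G1) selects a point $x\in A_3$ with posterior variance $v(x)$. Its label is known. Its contribution to the joint entropy, given the other $m-1$ selected points, is therefore at most $\frac12\log(2\pi e(\sigma^2+v(x)))$.

The labels of the other points divide the interval of possible radii into at most $m$ subintervals. Replace $x$ by a point whose distance from the center of $A_1$ bisects the longest one. Its contribution is at least $(\log2)/m+\frac12\log(2\pi e\sigma^2)$. Optimality of the selection forces
$$v(x)\ge\sigma^2(4^{1/m}-1).$$

For (G2), the same exchange at the median radius forces $v(x)\ge3\sigma^2$. For (G3), the median radius has variance $1/4$, which forces $v(x)\ge1/4$. Each rule thus samples $A_3$ only where $v\ge v_0$, for a fixed $v_0>0$.

Partition $A_3$ into finitely many sets on each of which $\mathbb E(F_3(x)-F_3(x'))^2\le v_0/2$. The Gaussian posterior variance depends only on the sample locations. Once a set contains more than $2\sigma^2/v_0$ samples, comparison with their average shows that $v<v_0$ throughout that set forever.

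Hence $A_3$ receives at most a deterministic number $n_0$ of samples. The Matérn argument in Appendix D, with at least $2n_0$ cubes, bounds $R_n$ below by a positive constant for all $n$. ∎

### F. PROOF OF THEOREM 5

Use the bodies of Appendix D with $F_3=0$, and nest bumps of levels $0,\dots,J$ on the flat face. A level-$i$ bump raises the surface by $h_iU$ times a plateau on a cube of side $h_i^{1/\beta}$. The amplitudes $U$ of all bumps are independent and uniform on $[0,1]$.

There is one level-$0$ bump, with $h_0$ a small constant. The flat top of each level-$(i-1)$ bump carries a maximal grid of level-$i$ bumps. Provided that the ratios $h_i/h_{i-1}$ are small, there are at least $c_0^ih_i^{-\rho}$ bumps of level $i\ge1$, for a constant $c_0\in(0,1)$. The gradients of different bumps have disjoint supports, so the prior is admissible uniformly in $J$.

Define the heights by
$$h_i^{1+\rho}=(c_0/8)^ih_{i-1}/n.$$
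Then $u_i=\log(nh_i^\rho)$ satisfies $u_i\ge u_{i-1}/(1+\rho)-Ci$. For all $i\le J$,
$$u_i\ge(1+\rho)^{-i}\log n-C(i+1)\ge\sqrt{\log n}-C(J+1).\tag{15}$$
In particular, $(h_i/h_{i-1})^{1+\rho}\le e^{-u_{i-1}}$ is small for large $n$, as required.

The *box* of a level-$i$ bump is its base cube times the vertical interval of length $2h_i$ starting at its base. Boxes are nested, and a bump's amplitude affects $f$ only inside its box. Call a level-$i$ bump *hidden* if the first $i$ batches miss its box. Given those batches and all other amplitudes, the amplitude of a hidden bump is still uniform.

Each sample of batch $i$ projects into at most one level-$i$ base. If that bump's parent is hidden, the sample hits the bump's box with conditional probability at most $2h_i/h_{i-1}$. So the expected fraction of hidden bumps falls from level $i-1$ to level $i$ by at most
$$\frac{2nh_i/h_{i-1}}{c_0^ih_i^{-\rho}}=2\cdot8^{-i}.$$
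It equals $1$ at level $0$, and hence is at least $5/7$ at level $J$.

Each hidden level-$J$ bump contributes at least $ch_J^{1+\rho}$ to the error in the column over its base, even if all other amplitudes are revealed. These columns are disjoint, so
$$R_n\ge c\,c_0^Jh_J=c\,c_0^J\,n^{-1/\rho}e^{u_J/\rho}.$$
The claim follows from (15) and $J=O(\log\log n)$. ∎

### G. PROOF OF COROLLARY 1

By adding artificial noise, we may assume $\sigma^2\ge n^{-1/\tau}$. This changes $\varepsilon_n$ by at most a factor of two.

The class $\mathcal F$ is uniformly bounded. It is also uniformly approximable in $L^2$ by step functions on a fine grid, so it has a finite $\delta$-net $\mathcal F_0\subset\mathcal F$ for every $\delta>0$. Every prior on $\mathcal F_0$ is admissible after decreasing $\kappa$ by an amount that depends on $B$ but not on $\delta$.

For each such prior, run fully sequential VPS until $D_t\le\varepsilon_n$ or $t=n$, and output the posterior mean. By Theorem 3, this procedure has Bayes risk at most $\varepsilon_n+R_n\le C\varepsilon_n$. Its output is bounded by $B$, and its sampling densities are bounded by $B^2/\varepsilon_n$.

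Some finite mixture of these procedures has risk below $2C\varepsilon_n$ at every point of $\mathcal F_0$. Otherwise, separate the convex hull of their risk vectors from the open set where all coordinates are below $2C\varepsilon_n$. The separating hyperplane gives a prior under which every one of the procedures has risk at least $2C\varepsilon_n$, a contradiction.

Finally, let $f\in\mathcal F$ be within $\delta$ of $f_0\in\mathcal F_0$. The Kullback–Leibler divergence between the laws of the data under $f$ and $f_0$ is at most $nB^2\delta^2/(2\sigma^2\varepsilon_n)$. The loss is bounded, so Pinsker's inequality shows that the two risks differ by at most $\varepsilon_n$ when $\delta$ is small enough. ∎
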